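\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\fR}{\mathfrak R}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}

\title{Random feature learning at optimal computational cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features are meant to save computation, yet their theory counts features, each of which
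is then evaluated on every sample. We determine, up to logarithmic factors, the smallest excess
risk that can be reached from $n$ samples with $T$ adaptively chosen feature evaluations. Under
a source condition of order $r>0$ and a capacity condition of order $b\in(0,1]$ it is
$n^{-2r/(2r+b)}+T^{-r/(r+b)}+T^{-2r}$, for easy and hard learning problems alike. For every
$r\ge1/2$ we give a stochastic gradient method that attains the minimax rate in time
$\tO(n^{1+b/(2r+b)})$. The exponent tends to one as the target becomes smoother, whereas in the
known bounds for random features it tends to two. Access to the exact kernel improves the
trade-off if and only if $r+b<1/2$. The lower bounds hold even when a single prediction is required.
\end{abstract}

\section{Introduction}

Kernel methods attain optimal learning rates \cite{CD07}, but on $n$ samples they work with a
matrix of $n^2$ entries. Random feature approximation (RFA) \cite{RR07} replaces the kernel by an
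average over $M$ randomly drawn features. Its theory asks how large $M$ must be to retain the
minimax rate $n^{-2r/(2r+b)}$, where $r$ measures the smoothness of the target and $b$ the
capacity of the kernel. Sufficient values were obtained for ridge regression
\cite{RR17,LN23,W26}, for stochastic gradient descent \cite{CRR18}, and by Nguyen and M\"ucke
\cite{NM23,NM25} for general spectral methods whenever $2r+b>1$. For features with
Gaussian-like concentration, \cite{DLM24} finds the sharp value for ridge regression.

The number of features, however, only stands in for the cost of learning. All these estimators
evaluate every feature on every sample and so cost at least $nM$. For $r>1$ the bound of
\cite{NM23} is $M\approx n^{2r/(2r+b)}$, so the saving over the exact kernel disappears on the
statistically easiest problems. It has been unclear whether this is a property of random
features or of the way they are used.

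We answer this by finding the optimal cost among all algorithms that access the data through
feature evaluations. Write $\lambda_n=n^{-1/(2r+b)}$ and $N_n=\lambda_n^{-b}$. Up to logarithms,
the number of evaluations needed for the minimax rate is
\[
 nN_n+\lambda_n^{-1}\qquad\text{for all } r>0,\ 0<b\le1 .
\]
For $r\ge\frac12$ we attain this bound in total running time. This improves on the cost in
\cite{NM23} by a power of $n$ unless $(r,b)=(\frac12,1)$. The formula includes the hard problems
$2r+b\le1$, which \cite{NM23} leaves open. Among them it has a phase transition at
$r+b=\frac12$, below which random features are more expensive than the exact kernel. Finally,
the lower bound applies to the prediction at one test point, so no method escapes it by
postponing work to prediction time.

The closest algorithms are the following. Sampling features by leverage scores
\cite{Ba17,RR17,LTOS21} reduces the bound on $M$ to about $n\lambda_n$ for $r\in[\frac12,1]$,
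which equals $N_n$ only at $r=\frac12$. With exact kernel values, time $\tO(nN_n)$ is known for
$r\in[\frac12,1]$ \cite{RCR17,RCCR18}. For $r>1$, the bounds for projection methods in
\cite{LC20a} need more than $N_n$ dimensions, and averaging local estimators takes about
$n/\lambda_n$ kernel values \cite{LC20b}. Our method also extends time $\tO(nN_n)$ to this range.
It builds on coarse-to-fine leverage sampling \cite{MM17,RCCR18}, doubly stochastic gradients
\cite{Dai14}, coordinate sampling from attribute-efficient regression \cite{CSS11,HK12} and
tail averaging \cite{MNR19}. The exponent $r/(r+b)$ appears as the compute-optimal exponent of
tuned stochastic gradient descent in a power-law model \cite{BM26}, see also \cite{PPXP24}.
Those works analyze particular algorithms.

Lower bounds on the number of kernel evaluations were proved in \cite{CMS15} for the training
objective and in \cite{FWY19} for the ridge coefficients. They use block-diagonal kernels, for
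which one prediction is cheap: $n$ evaluations identify the block of the test point. We use dense
instances and prove an estimate for adaptively chosen entries of Wishart matrices
(Proposition~\ref{p:mask}).

Section~2 describes the model of computation and the algorithm. Section~3 contains the results,
and Section~4 compares exponents and states the limitations. All proofs are in the appendix.

\medskip\noindent{\bf Notation.}
We write $A_\lambda=A+\lambda I$, $u\otimes u=\langle\cdot,u\rangle u$ and $[n]=\{1,\dots,n\}$.
The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the operator
norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_\infty$ the largest absolute entry.
A number is dyadic if it is an integer power of two. Constants $c,C>0$ depend only on the
parameters $r,b,Q,R,c_b$ of Section~3 and may change from line to line. The notation $\tO$
hides such constants and powers of logarithms.

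\section{Setup}

Let $\rho$ be a distribution on $\cX\times\R$ with marginal $\rho_X$ and regression function
$g_\rho(x)=\E[y\,|\,x]$. The excess risk of $f$ for the square loss is $\|f-g_\rho\|^2$, in the norm
of $L^2(\rho_X)$. All maps and algorithms are measurable, and all Hilbert spaces are separable.

\subsection{The cost of learning with RFA}

Let $(\Omega,\pi)$ be a probability space and $\varphi:\cX\times\Omega\to\R$. We put
$\varphi_\omega=\varphi(\cdot,\omega)$ and
\[
 K(x,x')=\int_\Omega\varphi(x,\omega)\varphi(x',\omega)\,d\pi(\omega).
\]
Finite sums of such kernels, such as the neural tangent kernel in \cite{NM23}, take this form
once the summation index is made part of $\omega$.

\begin{definition}[Algorithms]
Let $(x_1,y_1),\dots,(x_n,y_n)\sim\rho$, a test input $x_0\sim\rho_X$ and
$\omega_1,\omega_2,\ldots\sim\pi$ be independent. A \emph{query} returns either a label $y_i$,
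$i\in[n]$, or a value $\varphi(x_i,\omega_j)$, $0\le i\le n$, $j\ge1$. An \emph{algorithm with
budget $T$} makes at most $T$ queries and outputs a number $\widehat y$. It may be randomized and
may choose each query in the light of all earlier answers. It has no other access to the data.
An algorithm \emph{with kernel access} may also query the values $K(x_i,x_j)$, $0\le i,j\le n$.
\end{definition}

Answers are exact real numbers. If $\widehat y=\widehat f(x_0)$ for a trained predictor
$\widehat f$, then $\E(\widehat y-g_\rho(x_0))^2$ is its expected excess risk. Spectral methods
with $M$ features have budget $O(nM)$. Nystr\"om methods are algorithms with kernel access.
When we speak of \emph{time}, a query, a random draw and an arithmetic operation each cost one unit.

\subsection{Kernel-induced operators and a sparse gradient iteration}

The integral operator of $K$ on $L^2(\rho_X)$ and its effective dimension are
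\[
 \cL=\E[\varphi_\omega\otimes\varphi_\omega],\qquad \cN(\lambda)=\tr(\cL\cL_\lambda^{-1}).
\]

\begin{definition}[Dictionary]
A \emph{dictionary} is a finite vector of functions $\psi=(\sqrt{w_j}\,\varphi_{\omega_j})_j$
with weights $w_j>0$. Put $\cL_\psi=\sum_jw_j\,\varphi_{\omega_j}\otimes\varphi_{\omega_j}$.
We call $\psi$ \emph{$\lambda$-good} if
\begin{equation}\label{good}
 \tfrac12\cL_\lambda\preceq\cL_\psi+\lambda I\preceq\tfrac32\cL_\lambda
 \qquad\text{and}\qquad \textstyle\sum_jw_j\le2 .
\end{equation}
\end{definition}

Fix $r\ge\frac12$, a small dyadic $\lambda$ and large constants $C_0,C_1$, and set
\begin{equation}\label{par}
 N=\lambda^{-b},\quad \ell=\lceil C_1\log(1/\lambda)\rceil,\quad
 B=\lceil\lambda^{1-2r}\rceil\ell^2,\quad m=\lceil C_0\lambda^{-2r-b}\rceil,\quad
 \gamma=\frac1{\lambda m}.
\end{equation}
Proposition~\ref{p:dict} constructs $\lambda$-good dictionaries $\psi_0,\psi_1,\dots,\psi_B$ of
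size $\tO(N)$, and matrices $A_s$ such that $A_s\psi_0$ is a ridge regression of $\psi_s$ on
$\psi_0$. Our predictor is linear in the pooled feature map
\[
 \Phi(x)=B^{-1/2}\big(\psi_1(x),\dots,\psi_B(x)\big)\in\R^M .
\]
Write its coordinates as $\sqrt{v_j}\,\varphi(x,\omega_j)$, put $v=\sum_jv_j$, and let $\iota_s$
be the embedding of the $s$-th block into $\R^M$. During training we do not compute $\Phi(x)$.
We start from $\theta_0=0$. In step $t$ we take a fresh sample $(x,y)$ and draw, independently,
one coordinate $j$ with probability $v_j/v$ and $\ell^2$ uniform blocks $s_1,\dots,s_{\ell^2}$.
We then set
\begin{equation}\label{sgd}
\begin{gathered}
 \widetilde f=\frac{v\,\theta_{t,j}}{\sqrt{v_j}}\,\varphi(x,\omega_j),\qquad
 \widetilde\Phi=\frac1{\sqrt B}\sum_{s=1}^B\iota_sA_s\psi_0(x)
 +\frac{\sqrt B}{\ell^2}\sum_{i=1}^{\ell^2}\iota_{s_i}\big(\psi_{s_i}(x)-A_{s_i}\psi_0(x)\big),\\
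 \theta_{t+1}=\theta_t-\gamma\,(\widetilde f-y)\,\widetilde\Phi .
\end{gathered}
\end{equation}
The estimator $\widehat f$ is $\langle\widehat\theta,\Phi(\cdot)\rangle$ with
$\widehat\theta=\frac1m\sum_{t=m+1}^{2m}\theta_t$, clipped to the interval $[-Q,Q]$ given by
Assumption~\ref{a:data} below. If $M=0$, it is zero.

\section{Main Results}

\subsection{Assumptions and Main Results}

Fix $Q,R,c_b,r>0$ and $b\in(0,1]$.

\begin{assumption}[Data Distribution]\label{a:data}
$\E[y^2\,|\,x]\le Q^2$ almost surely.
\end{assumption}

This gives $|g_\rho|\le Q$ and is weaker than the Bernstein condition of \cite{NM23}. Our lower
bounds use Gaussian noise, so they also apply under a condition of that type.

\begin{assumption}[Kernel]\label{a:ker}
$|\varphi|\le1$.
\end{assumption}

\begin{assumption}[Source Condition]\label{a:src}
$g_\rho=\cL^rh$ for some $h$ with $\|h\|\le R$.
\end{assumption}

\begin{assumption}[Effective Dimension]\label{a:dim}
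$\cN(\lambda)\le c_b\lambda^{-b}$ for all $\lambda>0$.
\end{assumption}

We do not assume $2r+b>1$, an embedding property, or any condition on the leverage scores. Let
\[
 \fR(n,T)=\inf\,\sup\ \E\big(\widehat y-g_\rho(x_0)\big)^2 ,
\]
where the infimum runs over algorithms with budget $T$ and the supremum over all
$(\cX,\rho,\Omega,\pi,\varphi)$ that satisfy the four assumptions. Define $\fR_K(n,T)$ in the
same way for algorithms with kernel access.

\begin{theorem}[Optimal trade-off]\label{t:main}
Let $\vartheta=\min\{\frac r{r+b},2r\}$. For all $n\ge1$ and $T\ge3$,
\[
 c\Big(n^{-\frac{2r}{2r+b}}+T^{-\vartheta}\log^{-C}T\Big)\ \le\ \fR(n,T)\ \le\
 C\Big(n^{-\frac{2r}{2r+b}}+T^{-\vartheta}\log^{C}T\Big).
\]
The same bounds hold for $\fR_K(n,T)$ with $\vartheta=\frac r{r+b}$.
\end{theorem}

For targets in the reproducing kernel Hilbert space the optimum is attained in running time, by
a predictor that is trained once and can be evaluated anywhere.

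\begin{theorem}[Optimal time]\label{t:time}
Let Assumptions \ref{a:data}--\ref{a:dim} hold with $r\ge\frac12$, and let $n\ge C$. For a
suitable $\lambda$ of order $n^{-1/(2r+b)}$, the estimator defined by \eqref{sgd} uses at most
$n$ samples, is trained in time $\tO\big(n^{1+\frac b{2r+b}}\big)$, is evaluated at a point in time
$\tO\big(n^{1-\frac1{2r+b}}\big)$, and satisfies
\[
 \E\|\widehat f-g_\rho\|^2\le Cn^{-\frac{2r}{2r+b}} .
\]
\end{theorem}

\begin{corollary}\label{c:cost}
Up to logarithmic factors, the least budget that gives the minimax rate is
$n^{\max\{2r+2b,1\}/(2r+b)}$. With kernel access it is $n^{(2r+2b)/(2r+b)}$.
\end{corollary}

\begin{corollary}\label{c:ker}
For $r\ge1$ the minimax rate is also attained in time $\tO\big(n^{1+\frac b{2r+b}}\big)$ from
labels and kernel values alone.
\end{corollary}

Theorem~\ref{t:time} rests on a decomposition into bias and variance. A small bias requires an
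accurate approximation of the kernel, hence a large pool of features. But the bias depends only
on the mean of the gradients, so the pool need only be used on average. Sampling from the pool
adds variance. The control variate $A_s\psi_0$ brings this down to the order of the variance
caused by the label noise.

For $r<\frac12$ the main cost is finding the useful features among $1/\lambda$ candidates. We show
that most candidates can be rejected after very few evaluations.

For the lower bound we move the target in a direction that changes $g_\rho(x_0)$ but cannot be
seen by correlating the labels with $K(x_0,\cdot)$. We then show that a query extracts, up to
logarithms, only a fraction $1/N$ of the information that one sample carries about this direction.

\section{Illustration}

The table lists the exponent $e$ of the cost $n^e$ at which the minimax rate is reached, ignoring
logarithms. The first row is $nM$ with $M$ from \cite{NM23}.
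\begin{center}
\begin{tabular}{l|cccccc}
$(r,b)$ & $(\frac12,1)$ & $(\frac12,\frac12)$ & $(1,1)$ & $(1,\frac12)$ & $(2,\frac12)$ & $(\frac18,\frac14)$\\[2pt]
\hline
spectral methods with RFA & $3/2$ & $5/3$ & $5/3$ & $8/5$ & $17/9$ & not covered\\
optimal & $3/2$ & $4/3$ & $4/3$ & $6/5$ & $10/9$ & $2$\\
optimal with kernel access & $3/2$ & $4/3$ & $4/3$ & $6/5$ & $10/9$ & $3/2$
\end{tabular}
\end{center}

The results have the following limitations. The bounds are in expectation, the parameters of the
class are known to the algorithm, and the powers of the logarithm are not optimized. For
$r<\frac12$ we bound queries rather than time, and the estimator processes the test input together
with the training inputs. The lower bounds are worst-case bounds for black-box access. They do not
cover methods that exploit the coordinates of $x$ for a particular kernel.

\appendix
\section{Appendix}

Appendix I proves the theorems. It relies on three technical propositions, which are proved in
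Appendix II. The published results that we use are stated in Appendix III as (F1)--(F8).

In the upper bounds $\lambda$ is dyadic and sufficiently small, and $N,\ell$ are as in
\eqref{par}. \emph{With high probability} (w.h.p.) means outside an event of probability at most
$\lambda^{-C}e^{-c\ell}$, with $c,C$ independent of $C_1$. We fix $C_1$ so that this is at most
$\lambda^{2r}$. An algorithm that exceeds its stated cost is stopped and outputs zero. Since outputs
are clipped to $[-Q,Q]$, the exceptional events add at most $C\lambda^{2r}$ to the risk.

\subsection{Appendix I}

Let $S:\R^M\to L^2(\rho_X)$ be given by $S\theta=\langle\theta,\Phi(\cdot)\rangle$. Put
$\Sigma=S^*S$, $\cL_M=SS^*=\frac1B\sum_{s=1}^B\cL_{\psi_s}$ and
$\varepsilon_s=\psi_s-A_s\psi_0$. By Proposition~\ref{p:dict}, the following events hold w.h.p.:
\begin{align*}
 E_1&=\{\psi_0,\dots,\psi_B\text{ are $\lambda$-good and of size }\tO(N)\},&
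 E_2&=\big\{\|\cL_\lambda^{-1/2}(\cL_M-\cL)\cL_\lambda^{-1/2}\|\le B^{-1/2}\big\},\\
 E_3&=\{\tr(\cL_\lambda^{-1}\cL_M)\le CN\},&
 E_4&=\Big\{\frac1B\sum_{s=1}^B\int|\varepsilon_s|^2d\rho_X\le C\lambda N\Big\}.
\end{align*}
In the next two propositions $r\ge\frac12$, and we condition on dictionaries and matrices for which
$E_1$--$E_4$ hold. Then $\cL_\lambda\preceq2\cL_{M,\lambda}$ and $\|\cL_M\|\le v\le2$. Also
$\gamma\le\frac12$ and $\|\cL\|\le1$.

Given $x$ and $\theta_t$, the vector $\widetilde\Phi$ is independent of $(\widetilde f,y)$, and
\begin{equation}\label{mom}
\begin{gathered}
 \E\widetilde f=\langle\theta_t,\Phi(x)\rangle,\qquad \E\widetilde f^{\,2}\le2|\theta_t|^2,\qquad
 \E\widetilde\Phi=\Phi(x),\\
 \operatorname{Cov}\widetilde\Phi\preceq\ell^{-2}\sum_{s=1}^B(\iota_s\varepsilon_s(x))\otimes(\iota_s\varepsilon_s(x)).
\end{gathered}
\end{equation}
Hence $\theta_{t+1}=\theta_t-\gamma(\Sigma\theta_t-S^*g_\rho)+\gamma\zeta_t$ with martingale
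differences $\zeta_t$. With $q_t(z)=\gamma\sum_{j<t}(1-\gamma z)^j$ we obtain
\begin{equation}\label{dec}
 \bar\theta_t:=\E\theta_t=S^*q_t(\cL_M)g_\rho,\qquad
 \theta_t-\bar\theta_t=\gamma\sum_{j<t}(I-\gamma\Sigma)^{t-1-j}\zeta_j .
\end{equation}
We first bound the bias.

\begin{proposition}\label{p:bias}
For $m\le t\le2m$ we have $\|S\bar\theta_t-g_\rho\|\le C\lambda^r$.
\end{proposition}

\begin{proof}
We have $g_\rho-S\bar\theta_t=(I-\gamma\cL_M)^t\cL^rh$ and
\[
 (I-\gamma\cL_M)^t=(I-\gamma\cL)^t+\gamma\sum_{j<t}(I-\gamma\cL_M)^{t-1-j}(\cL-\cL_M)(I-\gamma\cL)^j .
\]
For the first term, $\|(I-\gamma\cL)^t\cL^r\|\le(r/(\gamma t))^r\le(r\lambda)^r$. For $z\in[0,2]$ and
$0\le j<2m$ we have $(z+\lambda)(1-\gamma z)^j\le3/(\gamma(j+1))$. Since $r\ge\frac12$, this gives
\[
 \|(I-\gamma\cL_M)^j\cL_\lambda^{1/2}\|^2\le\frac6{\gamma(j+1)},\qquad
 \|\cL_\lambda^{1/2}(I-\gamma\cL)^j\cL^r\|\le\frac3{\gamma(j+1)} .
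\]
By $E_2$, the sum therefore contributes at most
\[
 \frac{C}{\sqrt{B\gamma}}\sum_{j<t}\frac1{\sqrt{t-j}\,(j+1)}
 \le\frac{C\log(2t)}{\sqrt{B\gamma t}}\le C\ell\sqrt{\lambda/B}\le C\lambda^r.\qedhere
\]
\end{proof}

Next we bound the variance.

\begin{proposition}\label{p:var}
If $C_0$ is large enough, then $\E\|S(\widehat\theta-\E\widehat\theta)\|^2\le CN/m$.
\end{proposition}

\begin{proof}
Let $\Delta$ be the $\rho_X$-mean of the covariance bound in \eqref{mom}, and put
$V=\max_{t\le2m}\E(4|\theta_t|^2+2Q^2)<\infty$. By \eqref{mom},
\begin{equation}\label{noise}
 \E[\zeta_t\otimes\zeta_t]\preceq\E\big[(\widetilde f-y)^2\,\widetilde\Phi\otimes\widetilde\Phi\big]
 \preceq V(\Sigma+\Delta).
\end{equation}
By $E_3$ and $E_4$,
\[
 \tr(\Sigma\Sigma_\lambda^{-1})\le2\tr(\cL_\lambda^{-1}\cL_M)\le CN,\qquad
 \tr\Delta\le C\lambda NB/\ell^2\le C\lambda^{2-2r}N .
\]
The $s$-th diagonal block of $\Sigma\Sigma_\lambda^{-1}=S^*\cL_{M,\lambda}^{-1}S$ has norm
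$B^{-1}\|\cL_{M,\lambda}^{-1/2}\cL_{\psi_s}\cL_{M,\lambda}^{-1/2}\|\le3/B$, by $E_1$. As $\Delta$
is block diagonal and positive semidefinite,
\begin{equation}\label{key}
 \tr(\Sigma\Sigma_\lambda^{-1}\Delta)\le\frac3B\tr\Delta\le C\lambda N .
\end{equation}

For $t\le2m$ and $z\in[0,2]$ we have $0\le q_t(z)\le3/(z+\lambda)$. Thus
$|\bar\theta_t|^2\le9\|\cL_{M,\lambda}^{-1/2}g_\rho\|^2\le18R^2$, and by \eqref{dec} and \eqref{noise},
\[
 \E|\theta_t-\bar\theta_t|^2\le3\gamma V\tr\big(\Sigma_\lambda^{-1}(\Sigma+\Delta)\big)
 \le CV\,\frac{\lambda^{1-2r}N}{\lambda m}\le\frac{CV}{C_0},
\]
where $C$ does not depend on $C_0$. For large $C_0$ this is at most $V/8$, and so $V\le144R^2+4Q^2$.

By \eqref{dec}, $\widehat\theta-\E\widehat\theta=\sum_{j<2m}h_j(\Sigma)\zeta_j$ with polynomials
that satisfy $0\le h_j\le q_{2m}/m$ on $[0,2]$. Using \eqref{noise} and \eqref{key},
\[
 \E\|S(\widehat\theta-\E\widehat\theta)\|^2
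 \le\frac{18V}m\tr\big(\Sigma\Sigma_\lambda^{-2}(\Sigma+\Delta)\big)
 \le\frac{18V}m\Big(\tr(\Sigma\Sigma_\lambda^{-1})+\frac1\lambda\tr(\Sigma\Sigma_\lambda^{-1}\Delta)\Big)
 \le\frac{CN}m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:time}]
The method uses $2m+\tO(1/\lambda)\le3m$ samples. Take the smallest dyadic $\lambda$ with $3m\le n$.
Propositions \ref{p:bias} and \ref{p:var} bound the risk by $C\lambda^{2r}$.

By Proposition~\ref{p:dict}, the preparation takes time $\tO(BN^2/\lambda)=\tO(mN)$. To run
\eqref{sgd}, store the $s$-th block of $\theta_t$ as $A_s(a+a_s)+e_s$, with one common vector $a$ and
two vectors $a_s,e_s$ for each block. A step adds a multiple of $\psi_0(x)$ to $a$. For each sampled
block $s$ it adds a multiple of $\psi_0(x)$ to $a_s$ and a multiple of $\psi_s(x)$ to $e_s$. Reading
the single coordinate $\theta_{t,j}$ uses one row of one matrix $A_s$. A step therefore takes time
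$\tO(N)$. The average $\widehat\theta$ is a sum of the same increments with deterministic weights and
is stored in the same way. Expanding it at the end takes time $\tO(MN)$. Finally,
$M=\tO(BN)=\tO(n\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:ker}]
Apply Theorem~\ref{t:time} with $\Omega=\cX$, $\pi=\rho_X$ and $K$ as the feature map. The new
integral operator is $\cL^2$. We have $g_\rho=(\cL^2)^{r/2}h$ and
$\tr(\cL^2(\cL^2+\lambda I)^{-1})\le2\cN(\sqrt\lambda)$. So $(r,b)$ becomes $(r/2,b/2)$, which changes
neither the rate nor the training time. The method draws $\tO(n^{2r/(2r+b)})=o(n)$ features, and we
take them from a reserved half of the sample.
\end{proof}

We turn to targets of low smoothness.

\begin{proposition}\label{p:low}
Let $r\le\frac12$ and $n=\lceil\lambda^{-2r-b}\rceil$. Risk $C\lambda^{2r}$ is attained with budget
$\tO(nN+1/\lambda)$. With kernel access, budget $\tO(nN)$ suffices.
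\end{proposition}

\begin{proof}
Put $\bar n=n+1$. The integral operator for the uniform distribution on $x_0,\dots,x_n$ is the matrix
$\widehat\cL=\bar n^{-1}(K(x_i,x_j))_{i,j}$. Let $\widehat\cN$ be its effective dimension. Shuffle the
$\bar n$ inputs at random and apply Proposition~\ref{p:dict}(b), whose hypothesis holds w.h.p.\ by
Proposition~\ref{p:emp}. Within the stated budget we obtain, w.h.p., a positive semidefinite matrix
$\widetilde\cL$ with
\begin{equation}\label{sand}
 \widetilde\cL\preceq\tfrac32\widehat\cL+\tfrac\lambda2I,\qquad\widehat\cL\preceq2\widetilde\cL+\lambda I .
\end{equation}
With kernel access, (F6) gives \eqref{sand} with budget $\tO(nN)$.

Let $H$ be the orthogonal projection onto the eigenvectors of $\widetilde\cL$ with eigenvalues at least
$2\lambda$. By \eqref{sand}, $\widehat\cL$ has at least $\tr H$ eigenvalues $\ge\lambda$. Hence
\[
 \tr H\le2\widehat\cN(\lambda),\qquad\|(I-H)\widehat\cL(I-H)\|\le5\lambda .
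\]
As in \cite{FW02}, we give the test point the label zero: we output $\sum_{i\ge1}H_{0i}y_i$, clipped.
With $\bar g=(g_\rho(x_i))_{i=0}^n$, the error before clipping is
\[
 -((I-H)\bar g)_0+\Big(-H_{00}\bar g_0+\sum_{i\ge1}H_{0i}(y_i-\bar g_i)\Big).
\]
Given the inputs and $H$, the bracket has second moment at most $Q^2\sum_{i\ge0}H_{0i}^2=Q^2H_{00}$.
The position of $x_0$ in the shuffled list is uniform and independent of everything computed from
that list. So the event \eqref{sand} contributes to the risk at most the expectation, over this event, of
\[
 \frac2{\bar n}|(I-H)\bar g|^2+\frac{2Q^2}{\bar n}\tr H .
\]
The second term contributes at most $CN/n$, by Proposition~\ref{p:emp}. For the first, put
$g_\lambda=\cL\cL_\lambda^{-1}g_\rho$. Then $\|g_\rho-g_\lambda\|\le R\lambda^r$, and
$g_\lambda=\int a(\omega)\varphi_\omega\,d\pi$ with
$\|a\|_{L^2(\pi)}=\|\cL^{1/2}\cL_\lambda^{-1}g_\rho\|\le R\lambda^{r-1/2}$. The vector $\bar g_\lambda$
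of its values therefore satisfies $\bar n^{-1}|(I-H)\bar g_\lambda|^2\le5\lambda\|a\|^2\le5R^2\lambda^{2r}$.
Also $\bar n^{-1}\E|\bar g-\bar g_\lambda|^2\le R^2\lambda^{2r}$. This proves the claim.
\end{proof}

Two of the three lower bounds are elementary. The first is classical \cite{CD07}. We verify
Assumption~\ref{a:dim} throughout by means of $\cN(\lambda)\le\lambda^{-b}\tr\cL^b$.

\begin{proposition}\label{p:easy}
$\fR_K(n,T)\ge cn^{-2r/(2r+b)}$ and $\fR(n,T)\ge cT^{-2r}$.
\end{proposition}

\begin{proof}
In both cases the noise is $N(0,Q^2/4)$ and $\epsilon=\min\{R,Q/2\}\mu^r$.

Let $\cX=\Omega=\{0,1\}^d$ carry the uniform distribution, with $k=2^d$ of order $n^{b/(2r+b)}$. Let
$\mu=ck^{-1/b}$ and $\varphi(x,\omega)=\sqrt{k\mu}\,(-1)^{x\cdot\omega}$, so that $\cL=\mu I$. Choose the
values $g_\rho(x)=\pm\epsilon$ independently at random. The assumptions hold. With probability at
least $\frac12$, at most $2n/k\le C/\epsilon^2$ training inputs equal $x_0$. The sign of $g_\rho(x_0)$ is
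then misjudged with probability at least $c$, even if all data are revealed. The risk is thus at
least $c\epsilon^2$.

For the second bound let $x$ be a uniform sign, $\varphi(x,\omega)=x\mathbf 1_{\Omega_0}(\omega)$ with
$\pi(\Omega_0)=\mu=c/T$, and $g_\rho(x)=\epsilon x$. The assumptions hold. We may suppose that features
are used in the order of their indices. With probability at least $\frac12$, none of the first $T$ lies
in $\Omega_0$. On this event the output is independent of $x_0$, so the risk is at least $\epsilon^2/2$.
\end{proof}

\begin{proposition}\label{p:lower}
For all $n$ and all large $T$ we have $\fR_K(n,T)\ge cT^{-r/(r+b)}\log^{-C}T$.
\end{proposition}

\begin{proof}
Here $o(1)$ refers to $T\to\infty$. Numbering samples and features in the order of their first use, we
may suppose that the algorithm touches only $x_0,\dots,x_{2T}$ and $\omega_1,\dots,\omega_T$. We give
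it $y_1,\dots,y_{2T}$ for free. Set
\[
 \Lambda=\lceil\log^3T\rceil,\quad k=\big\lceil(T\Lambda^3)^{\frac b{2r+2b}}\big\rceil,\quad U=T^5,\quad
 \alpha^2=U^{1-1/b},\quad\sigma=\frac{\alpha^2}{2\sqrt U}.
\]
Take $J=O(\log^2T)$ from Proposition~\ref{p:mask}. Put $D=(J+2)k$, $\mu=c_1(D\Lambda)^{-1/b}$ and
$\epsilon=c_2\mu^r$, with small constants $c_1,c_2$. For large $T$,
\begin{equation}\label{scal}
 \Lambda^2\le k\le\sqrt T,\qquad\epsilon^2\Lambda^3T\le k^2,\qquad\epsilon^2\ge cT^{-r/(r+b)}\log^{-C}T .
\end{equation}

\emph{Step 1: A random instance.}
Let $A_0=\operatorname{diag}(I_k,2I_k)$ and $A=\operatorname{diag}(A_0,I_{Jk})$. For $z\in\R^D$ let
$\bar z$ denote its first $2k$ coordinates. Draw $\beta$ uniformly from the sphere of radius $\epsilon$
in $\R^{2k}$. Draw standard Gaussian vectors $w_1,\dots,w_{U'}\in\R^D$, where $U'$ is a large fixed power
of $T$, and put $\Xi=\frac1{U'}\sum_lw_lw_l^\top$. We condition on the event that $\|\Xi-I\|\le\frac12$
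and $|w_l|^2\le2D$ for all $l$. Its probability is $1-o(1)$.

The input $x=(z,\zeta)\in\R^D\times\R^U$ is standard Gaussian, conditioned on the set $\cX$ given by
\[
 \max_l|\langle A^{1/2}z,w_l\rangle|\le\sqrt{D\Lambda},\qquad|\langle\beta,\bar z\rangle|\le1,\qquad
 \max_u|\zeta_u|\le\sqrt\Lambda .
\]
The Gaussian measure of the complement of $\cX$ is smaller than any power of $1/T$. Let
$\omega=(l,u,e)$ be uniform on $[U']\times[U]\times\{\pm1\}$ and, with $\xi\sim N(0,1)$,
\[
 \varphi(x,\omega)=\sqrt\mu\,\big(\langle A^{1/2}z,w_l\rangle+e\alpha\zeta_u\big),\qquad
 y=\tfrac Q2\big(\langle\beta,\bar z\rangle+\xi\big).
\]
Then $K(x,x')=\mu\big(z^\top A^{1/2}\Xi A^{1/2}z'+\alpha^2\langle\zeta,\zeta'\rangle/U\big)$.
Assumption~\ref{a:data} holds, and $|\varphi|\le2\sqrt{\mu D\Lambda}\le1$. Under $\rho_X$, the vectors
$z$ and $\zeta$ are independent and centered, with $\frac12I\preceq\operatorname{Cov}z\preceq2I$ and
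$\operatorname{Cov}\zeta\preceq I$. So the linear functions of $z$ form an invariant subspace of $\cL$
with $D$ eigenvalues in $[\mu/4,6\mu]$. There are $U$ further nonzero eigenvalues, each at most
$\mu\alpha^2/U$. Hence $\tr\cL^b\le7D\mu^b\le c_b$ and $\|\cL^{-r}g_\rho\|\le Q\epsilon(4/\mu)^r\le R$.
All assumptions hold. From now on we drop the known factors $\sqrt\mu$, $\mu$ and $Q/2$.

\emph{Step 2: Reduction to a Gaussian model.}
Each of the following modifications changes the joint law of the possible answers and of
$g_\rho(x_0)$ by $o(1)$ in total variation. First remove both conditionings, and suppose that the $T$
sampled indices $l$ are distinct, and likewise the indices $u$. The terms $e\alpha\zeta_u$ are then
independent $N(0,\alpha^2)$ noise on the feature values.

The other $U-T$ coordinates of $\zeta_0,\dots,\zeta_{2T}$ enter only through their Gram matrix. By (F7),
replace it by $(U-T)I+\sqrt{U-T}\,\mathbf G$, where $\mathbf G$ is an independent symmetric Gaussian
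matrix. Apart from a known multiple of the identity, the kernel values are now $z_i^\top Az_j$, plus
independent Gaussian noise of standard deviation at least $\sigma$, plus two matrices independent of
$\mathbf G$. One comes from the $T$ sampled coordinates of $\zeta$, the other from $\Xi-I$. Their expected
Frobenius norms are at most $C\alpha^2T^2/U$ and $CT^2D^2/\sqrt{U'}$. Both are $o(\sigma)$, so we may
delete these two matrices. Finally, lowering all noise levels to $\sigma$ can only help the algorithm.

We arrive at the following model. The \emph{vertices} are the $2T+1$ inputs and the $T$ features.
A vertex $v$ has a vector $s_v\in\R^{2k}$, equal to $A_0^{1/2}\bar z_i$ for an input and to $\bar w_l$
for a feature. The algorithm sees the labels $y_i=\langle\beta,\bar z_i\rangle+\xi_i$ and adaptively reads
$T$ entries of $\Gamma+\mathbf W$. Here $\Gamma_{vv'}=\langle s_v,s_{v'}\rangle$, and $\mathbf W$ is the
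matrix \eqref{W}, formed from the noise and the last $Jk$ coordinates. It is independent of everything
else. By \eqref{scal}, it suffices to show that in this model
$|\widehat y-\langle\beta,\bar z_0\rangle|\ge\epsilon/5$ with probability at least $c$.

\emph{Step 3: Two hypotheses.}
Write $\bar z_0=(z',z'')$ with $z',z''\in\R^k$, and let $\mathbf u$ be the unit vector in the direction of
$(2z'/|z'|^2,-z''/|z''|^2)$. Then
\[
 \langle\mathbf u,A_0\bar z_0\rangle=0,\qquad
 \langle\mathbf u,\bar z_0\rangle^2=\big(4|z'|^{-2}+|z''|^{-2}\big)^{-1}.
\]
Put $h_v=\langle A_0^{1/2}\mathbf u,s_v\rangle$. This vanishes at the test vertex. Write
$\beta=\beta_\perp\pm\tau\mathbf u$ with $\beta_\perp\perp\mathbf u$ and $\tau\ge0$. We condition on
$\bar z_0$, $\beta_\perp$, $\tau$, the vectors $s_v$ of the features and the random seed of the algorithm.
The sign remains uniform. With probability at least $c$,
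\[
 \frac{\epsilon^2}{2k}\le\tau^2\le\frac{\epsilon^2}k,\qquad\langle\mathbf u,\bar z_0\rangle^2\ge\frac k{10},
 \qquad h_v^2\le\Lambda\ \text{ for all features }v,
\]
and we assume this. The two possible values of $\langle\beta,\bar z_0\rangle$ are then at least
$2\epsilon/5$ apart.

Let $X=(\bar z_1,\dots,\bar z_{2T})$, and let $\varrho_\theta(X,y)$ be the density of $(X,y)$ when
$\beta=\beta_\perp+\theta\mathbf u$. The labels $y$ and the answers $a$ determine the list $G$ of entries
that were read. In the notation introduced before Proposition~\ref{p:mask}, $(y,a)$ has density
\[
 f_\theta(y,a)=\int p_G\big(a-\Gamma(X)_G\big)\,\varrho_\theta(X,y)\,dX .
\]
By (F8), it remains to prove $\int\sqrt{f_\tau f_{-\tau}}\ge c$.

\emph{Step 4: Two opposite deformations.}
We use a device from statistical mechanics \cite{Pf81}, in which the first-order terms of two opposite
deformations cancel. Fix $(y,a)$, and hence $G$. Put $\xi_i=y_i-\langle\beta_\perp,\bar z_i\rangle$ and
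$\chi_i=\langle\mathbf u,\bar z_i\rangle$. Let $\eta_v=\xi_v$ if $v$ is a light training vertex, and
$\eta_v=0$ otherwise. In $f_{\pm\tau}$ substitute $\bar z_i\mapsto\bar z_i\pm\tau\eta_i\mathbf u$. The
Jacobian is one because $\mathbf u\perp\beta_\perp$. Let $e^{\Delta_\pm}$ be the ratio of the new integrand to
the integrand of $f_0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{aff}
 \int\sqrt{f_\tau f_{-\tau}}\ \ge\ \E_0\exp\big(\tfrac12(\Delta_++\Delta_-)\big),
\end{equation}
where $\E_0$ refers to $\theta=0$. Under this law the $\xi_i$ and $\chi_i$ are independent standard
Gaussians. With probability $1-o(1)$, all $\xi_i^2$ and $h_v^2$ are at most $\Lambda$, and
$|\sum_i(\chi_i^2-\xi_i^2)|\le\Lambda\sqrt T$. There are always at most $2T/q\le4\Lambda T/k$ heavy vertices.

Consider first the factor $\varrho$. In the Gaussian exponent, the pair $(\chi_i,\xi_i)$ is replaced by
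$(\chi_i\pm\tau\xi_i,\,(1-\tau^2)\xi_i\mp\tau\chi_i)$ if $i$ is light, and by
$(\chi_i,\,\xi_i\mp\tau\chi_i)$ if $i$ is heavy. The contribution to $\frac12(\Delta_++\Delta_-)$ is
\[
 -\frac{\tau^2}2\Big(\sum_i(\chi_i^2-\xi_i^2)+\sum_{i\text{ heavy}}\xi_i^2
 +\tau^2\sum_{i\text{ light}}\xi_i^2\Big)\ \ge\ -C\tau^2\Lambda^2T/k ,
\]
where we used $\sqrt T\le T/k$ and $\tau^2\le1/k$.

Now consider the factor $p_G$. Its argument $a'=a-\Gamma(X)_G$ is replaced by
$a'+\mathrm s_G(\mp t_1-t_2)$, where
\[
 t_1=\tau P_G(\eta h^\top),\qquad t_2=\tau^2\langle\mathbf u,A_0\mathbf u\rangle\Lambda\,t_3,\qquad
 t_3=\frac1{2\Lambda}P_G(\eta\eta^\top).
\]
These matrices lie in $\cT_G$, with $\|t_1\|_\infty+\|t_2\|_\infty\le2\tau\Lambda\le1$ and
$\|t_3\|_\infty\le1$. Given $(X,y)$, the pair $(G,a')$ is the transcript of a strategy applied to
$\mathbf W$. By Proposition~\ref{p:mask}, with probability $1-o(1)$ the contribution of $p_G$ is at least
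\[
 -F(t_2)-C\tau^2\Lambda^3T/k-1 ,
\]
since the terms $\mp F(t_1)$ cancel.

It remains to bound $F(t_2)$ from above. Given $(X,y)$, the vector $\eta$ is determined by the set of heavy
vertices, so it takes at most $(4T)^{4\Lambda T/k}$ values. By \eqref{lr}, Markov's inequality and a
union bound, with probability $1-o(1)$,
\[
 \log\frac{p_G(a'+\mathrm s_G(t_3))}{p_G(a')}\le\Lambda^2T/k .
\]
Together with \eqref{mask}, this gives $F(t_3)\le C\Lambda^2T/k$ and so $F(t_2)\le C\tau^2\Lambda^3T/k$.

By \eqref{scal}, $\tau^2\Lambda^3T/k\le1$. Thus the exponent in \eqref{aff} is at least $-C$ with
probability $1-o(1)$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main} and Corollary \ref{c:cost}]
Since $\fR\ge\fR_K$ and both are nonincreasing in $T$, the lower bounds follow from Propositions
\ref{p:easy} and \ref{p:lower}. By Theorem~\ref{t:time} and Proposition~\ref{p:low}, risk $C\lambda^{2r}$
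is attained with $C\lambda^{-2r-b}$ samples and budget $\tO(\lambda^{-2r-2b}+\lambda^{-1})$. With kernel
access the term $\lambda^{-1}$ can be dropped. Take the smallest dyadic $\lambda$ that $n$ and $T$
allow. If they allow no small $\lambda$, then $n$ or $T$ is bounded and we output zero. The corollary
follows by equating the two terms in the theorem.
\end{proof}

\subsection{Appendix II}

\begin{proposition}[Construction of dictionaries]\label{p:dict}
Let Assumption~\ref{a:ker} hold.
\begin{itemize}
\item[(a)] Under Assumption~\ref{a:dim}, one can construct $\psi_0,\dots,\psi_B$ and $A_1,\dots,A_B$ from
$\tO(1/\lambda)$ inputs and $\tO(B/\lambda)$ draws from $\pi$ such that, w.h.p., $E_1$--$E_4$ hold and the
time is $\tO(BN^2/\lambda)$.
\item[(b)] Suppose that $\rho_X$ is uniform on a list of $\bar n$ inputs that can all be queried, and that
$\cN(\mu)\le C\ell\mu^{-b}$ for all dyadic $\mu\in[\lambda,1]$. Then, w.h.p.,
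$\tO(1/\lambda+N^2+\bar nN)$ queries give a $\lambda$-good dictionary and its values at all inputs.
\end{itemize}
\end{proposition}

\begin{proof}
The score $d_\mu(\omega)=\mu\langle\varphi_\omega,\cL_\mu^{-1}\varphi_\omega\rangle\in[0,1]$ satisfies
$d_\mu\le d_{2\mu}\le2d_\mu$ and $\E d_\mu=\mu\cN(\mu)$. For a $\mu$-good dictionary $\psi$ put
$\mathcal J(a)=\|\varphi_\omega-\langle a,\psi\rangle\|^2+\mu|a|^2$. Then
\begin{equation}\label{score}
 \min_a\mathcal J(a)=\mu\langle\varphi_\omega,(\cL_\psi+\mu I)^{-1}\varphi_\omega\rangle
 \in\big[\tfrac23d_\mu(\omega),\,2d_\mu(\omega)\big].
\end{equation}

\emph{Step 1: Tests.}
Given such a $\psi$ and $u\in(0,1)$, we define a \emph{$(\mu,u)$-test} of $\omega$. Its outcome is called
\emph{wrong} if it passes although $d_\mu(\omega)>u$, or fails although $d_\mu(\omega)+\mu\le u/100$.

In case (a), reserve $\ell/\mu$ inputs for level $\mu$, independent of $\psi$ and $\omega$. Let
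$\widehat{\mathcal J}$ be the empirical version of $\mathcal J$ on these inputs, with minimizer $\widehat a$.
The vector $(\varphi_\omega(x),\psi(x))$ has squared length at most $3$. Apply (F2) to its empirical second
moment matrix and evaluate the quadratic forms at $(1,-a)$. W.h.p.\ we get
$\frac12(\mathcal J+\mu)\le\widehat{\mathcal J}+\mu\le\frac32(\mathcal J+\mu)$ for all $a$. By \eqref{score},
\begin{equation}\label{fit}
 d_\mu\le3\big(\widehat{\mathcal J}(\widehat a)+\mu\big)\le9(d_\mu+\mu),\qquad
 \mathcal J(\widehat a)\le6(d_\mu+\mu).
\end{equation}
The test passes if $3(\widehat{\mathcal J}(\widehat a)+\mu)\le u$, so w.h.p.\ it is not wrong. If $\psi$
has size $\tO(\mu^{-b})$, a test takes time $\tO(\mu^{-1-b})$, after one factorization per level in time
$\tO(\mu^{-1-2b})$.

In case (b), all values of $\psi$ are known. Minimizing $\mathcal J$ is a least squares problem with a known
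matrix. By (F5), $\tO(\mu^{-b})$ queries give $\widehat a$ such that
$\mathcal J(\widehat a)\le2\min\mathcal J$ with probability at least $\frac12$. Let
$f=\langle\widehat a,\psi\rangle$, and let $\bar f$ be $f$ clipped to $[-1,1]$. Put
\[
 e_1=\|\varphi_\omega-\bar f\|^2,\qquad e_2=\|\bar f-f\|^2+\mu|\widehat a|^2 .
\]
Since $|\varphi_\omega-f|=|\varphi_\omega-\bar f|+|\bar f-f|$ pointwise, we have
$e_1+e_2\le\mathcal J(\widehat a)\le2(e_1+e_2)$. The number $e_2$ is known without queries, and $e_1$ is the
mean of a function with values in $[0,4]$. By (F1), $\lceil\ell/u\rceil$ queries at random inputs give
$\widehat e_1$ with $|\widehat e_1-e_1|\le e_1/2+u/200$ w.h.p. We repeat all this $\ell$ times and pass if
$\widehat e_1+e_2\le u/10$ at least once. A pass then implies $d_\mu\le3(e_1+e_2)\le u$. If
$d_\mu\le u/100$, then w.h.p.\ some repetition has $\widehat e_1+e_2\le6d_\mu+u/200\le u/10$. So w.h.p.\ the
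test is not wrong. It takes $\tO(\mu^{-b}+1/u)$ queries.

\emph{Step 2: Sampling.}
The empty dictionary is $1$-good. Let $\nu\in[\lambda,\frac12]$ be dyadic, and suppose that we have
dictionaries at the dyadic levels $\mu\in[2\nu,1]$. Draw $\ell/\nu$ candidates from $\pi$. For a candidate
$\omega$, let $p$ be the smallest dyadic $u\in[\nu,\frac12]$ such that the $(\mu,u)$-test passes for at least
one of these levels. If there is none, let $p=1$. Keep $\omega$ with probability $p$, and give it the weight
$w=\nu/(\ell p)$. The kept candidates form the dictionary $\psi$ at level $\nu$. Whatever the tests do,
$\E\cL_\psi=\cL$ and the total weight has mean one.

We analyze an idealized run, in which every wrong outcome is reversed. In that run
\[
 \max\{d_\nu,\nu\}\le p\le200(d_{2\nu}+2\nu)\le400(d_\nu+\nu).
\]
Hence $w\le1/\ell$ and $w\|\cL_\nu^{-1/2}\varphi_\omega\|^2\le1/\ell$. Given the earlier dictionaries and the
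reserved inputs, the candidates are treated independently. By (F1) and (F2), w.h.p.\ $\psi$ is $\nu$-good and
has size at most $C\ell(\cN(\nu)+1)=\tO(\nu^{-b})$. There are at most $\lambda^{-C}$ tests in all. By Step~1
and a union bound, w.h.p.\ none of them has to be reversed, and the real run equals the idealized one.

\emph{Step 3: Early rejection.}
Computing $p$ for every candidate would be too expensive. Instead, draw $\upsilon$ uniformly from $(0,1)$
and keep the candidate if and only if $\upsilon\le p$. If $\upsilon>\nu$, let $u$ be the largest dyadic number
below $\upsilon$, and run the tests $(1,u),(\frac12,u),\dots,(2\nu,u)$ in this order. At the first pass we know
that $p\le u<\upsilon$, and we reject. Only if no test passes, or if $\upsilon\le\nu$, do we run all tests and
compute $p$. In case (b) we then read all $\bar n$ values of $\varphi_\omega$.

A failure at level $\mu$ implies $\upsilon\le200(d_\mu+\mu)$, which has probability at most
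$200\mu(\cN(\mu)+1)$. By (F1), w.h.p.\ the following counts hold: $\tO(\mu^{1-b}/\nu)$ candidates reach level
$\mu$, $\tO(u/\nu)$ candidates have a given value of $u$, and $\tO(\nu^{-b})$ candidates are evaluated in
full. In case (a) the time is therefore
\[
 \tO\Big(\sum_\mu\frac{\mu^{1-b}}\nu\,\mu^{-1-b}+\nu^{-b}\nu^{-1-b}\Big)=\tO(\nu^{-1-2b}).
\]
In case (b) the number of queries is
\[
 \tO\Big(\sum_\mu\frac{\mu^{1-2b}}\nu+\sum_u\frac u\nu\cdot\frac1u+\bar n\nu^{-b}\Big)
 =\tO\big(\nu^{-1}+\nu^{-2b}+\bar n\nu^{-b}\big).
\]
Summing over the levels $\nu\ge\lambda$ proves (b).

\emph{Step 4: The pool.}
For (a), repeat the last level $\nu=\lambda$ independently $B+1$ times, with the same coarser dictionaries.
This gives $E_1$. In the idealized run, $\cL_\lambda^{-1/2}\cL_M\cL_\lambda^{-1/2}$ is a sum of conditionally
independent positive operators of rank at most one and norm at most $1/(B\ell)$, and its mean is
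$\cL\cL_\lambda^{-1}$. So (F2) gives $E_2$, and (F1) gives $E_3$.

Finally, regress each feature of $\psi_1,\dots,\psi_B$ on $\psi_0$ as in Step~1, with $\mu=\lambda$ and one
common set of $\ell/\lambda$ new inputs. Let $A_s$ have the rows $\sqrt{w_j}\,\widehat a_j^\top$. This takes time
$\tO(BN\cdot N/\lambda)$. By \eqref{fit}, w.h.p.
\[
 \int|\varepsilon_s|^2d\rho_X\le6\sum_jw_j\big(d_\lambda(\omega_j)+\lambda\big)
 \le6\lambda\big(\tr(\cL_\lambda^{-1}\cL_{\psi_s})+2\big).
\]
Averaging over $s$ and using $E_3$ gives $E_4$.
\end{proof}

\begin{proposition}\label{p:emp}
For any $\bar n$ and $\mu>0$, the empirical effective dimension of $\bar n$ independent inputs satisfies
$\E\widehat\cN(\mu)\le2\cN(\mu)$, and w.h.p.\ $\widehat\cN(\mu)\le3\cN(\mu)+\ell$.
\end{proposition}

\begin{proof}
On $L^2(\pi)$ put $u_i=\varphi(x_i,\cdot)/\sqrt{\bar n}$, $\widehat A=\sum_iu_i\otimes u_i$ and
$A=\E\widehat A$. Their nonzero eigenvalues are those of $\widehat\cL$ and $\cL$. The function
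$Y\mapsto\tr(YY_\mu^{-1})$ is monotone and grows by at most one under a positive update of rank one. Let
$l_i=\|A_\mu^{-1/2}u_i\|^2$, and let $A'$ be the part of $\widehat A$ from the indices with $l_i\le1$. The value
of the function at $A'$ is at most its value at $A+A'$, which is at most $\tr((A+A')A_\mu^{-1})$. Hence
\[
 \widehat\cN(\mu)\le\cN(\mu)+\sum_i\min\{1,l_i\}.
\]
Since $\sum_i\E l_i=\cN(\mu)$, the claims follow, the second by (F1).
\end{proof}

For the last proposition let $\Lambda=\lceil\log^3T\rceil$, $\Lambda^2\le k\le T$ and $T^{-C}\le\sigma\le1$. Put
\[
 q=\lfloor k/\Lambda\rfloor,\qquad J=(1+\lfloor\log_2k\rfloor)\,\lceil\log_2(2k/\sigma^2)\rceil=O(\log^2T).
\]
On a set of fewer than $4T$ vertices consider the symmetric matrix
\begin{equation}\label{W}
 \mathbf W=\sigma\mathbf G+\sum_{j=1}^JZ_jZ_j^\top .
\end{equation}
Each $Z_j$ has $k$ columns. The entries of the $Z_j$, and those of $\mathbf G$ on and above the diagonal, are
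independent standard Gaussians.

A \emph{strategy} deterministically and adaptively reads $T$ distinct entries, indexed by unordered pairs with
loops allowed. Its \emph{transcript} $(G,a)$ consists of the list $G$ of pairs and the answers
$a=\mathbf W_G\in\R^T$. For a fixed list $G$, let $p_G$ be the density of $\mathbf W_G$, which is continuous and
positive. The answers determine the list, $G=G(a)$. For a fixed symmetric matrix $Y$, the answers of the
strategy applied to $\mathbf W-Y$ have density $a\mapsto p_{G(a)}(a+Y_{G(a)})$. Consequently, for every strategy
applied to $\mathbf W$,
\begin{equation}\label{lr}
 \E\,\frac{p_G(a+Y_G)}{p_G(a)}=1 .
\end{equation}
A vertex is \emph{light} if it has at most $q$ neighbours in $G$, and \emph{heavy} otherwise. Let $P_G$ set
to zero all entries $(v,w)$ of a matrix with $\{v,w\}\notin G$. Let $\cT_G$ be the space of matrices
$t=P_Gt$, not necessarily symmetric, whose heavy rows vanish. Put $\mathrm s_G(t)=(t+t^\top)_G$.

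For independent Gaussian entries of variance $k$, a bound of the following kind would be immediate. It persists
for the dependent entries of $\mathbf W$, however they are selected.

\begin{proposition}[Adaptive entries of a Wishart matrix]\label{p:mask}
With probability $1-o(1)$ as $T\to\infty$, uniformly over strategies, there is a linear functional
$F=F_{G,a}$ on $\cT_G$ such that
\begin{equation}\label{mask}
 \log\frac{p_G(a+\mathrm s_G(t))}{p_G(a)}\ \ge\ F(t)-\frac{28\Lambda T}k\|t\|_\infty^2-1
 \qquad\text{for all }t\in\cT_G\text{ with }\|t\|_\infty\le1 .
\end{equation}
\end{proposition}

\begin{proof}
We add the summands of \eqref{W} one at a time. Each absorbs part of the shift $t$ and passes a smaller shift
on to the others. Let $p_G^j$ be the density when only $\sigma\mathbf G$ and $Z_1,\dots,Z_j$ are present.
Identity \eqref{lr} holds for this model too.

For $0\le\kappa\le\log_2k$, \emph{class $\kappa$} consists of the light vertices with degree in
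$[2^\kappa,2^{\kappa+1})$. Denote the rows of $t$ by $t_v$. Let $[t]_\kappa$ be the number of nonzero rows in
class $\kappa$ times the largest value of $|t_v|^2$ in that class. Given constants $L_\kappa^j$, call $(G,a)$
\emph{$j$-regular} if some linear $F$ satisfies
\begin{equation}\label{reg}
 \log\frac{p^j_G(a+\mathrm s_G(t))}{p^j_G(a)}\ge F(t)-\frac1k\sum_\kappa L_\kappa^j[t]_\kappa-\frac jJ
 \qquad\text{for all }t\in\cT_G\text{ with }\max_v|t_v|^2\le k .
\end{equation}
For fixed $G$ the pairs $(a,F)$ satisfying \eqref{reg} form a closed set, so $F$ can be chosen as a Borel function
of $a$. Let $\delta_j$ be the supremum, over strategies in the $j$-th model, of the probability that the
transcript is not $j$-regular.

The density $p_G^0$ is Gaussian and $|\mathrm s_G(t)|^2\le4\sum_\kappa[t]_\kappa$. So $\delta_0=0$ with
$L^0_\kappa=2k/\sigma^2$. We claim that for any one class $\kappa$ we can take
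\begin{equation}\label{rec}
 L_\kappa^{j+1}=\tfrac12L_\kappa^j+3\Lambda,\qquad\text{with}\quad\delta_{j+1}\le2J(\delta_j+e^{-\Lambda/2}),
\end{equation}
leaving the other constants unchanged. Treating each class $\lceil\log_2(2k/\sigma^2)\rceil$ times then gives
$L_\kappa^J\le7\Lambda$ and $\delta_J\le(2J)^{J+1}e^{-\Lambda/2}=o(1)$. The degrees sum to at most $2T$, so
$\sum_\kappa[t]_\kappa\le4T\|t\|_\infty^2$, and \eqref{mask} follows. It remains to prove \eqref{rec}.

\emph{Step 1: A good event.}
Fix a strategy in model $j+1$. Write $Z=Z_{j+1}$, $\Theta=ZZ^\top/k$, $L=L_\kappa^j$ and $a'=a-(ZZ^\top)_G$.
Given $Z$, the pair $(G,a')$ is the transcript of a strategy in model $j$. Let $\mathcal E$ be the event that
\begin{itemize}
\item[(i)] every principal submatrix of $\Theta-I$ of size at most $q$ has norm at most $\frac14$;
\item[(ii)] $(G,a')$ is $j$-regular, with functional $F'$;
\item[(iii)] $p^j_G(a'\pm(ee^\top)_G)\le\exp(\Lambda|e|^2)\,p^j_G(a')$ for all vectors $e$ with entries in $\{0,\pm1\}$.
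\end{itemize}
There are at most $(4T)^q=e^{o(k)}$ submatrices in (i), and at most $(8T)^i$ vectors with $|e|^2=i$ in (iii).
By (F3), \eqref{lr} and Markov's inequality, $\mathbb P(\mathcal E^c)\le\delta_j+e^{-\Lambda/2}$ for large $T$.

\emph{Step 2: A bound for $F'$ on Gram matrices.}
Suppose that $\mathcal E$ holds. If $e$ is as in (iii) and supported in class $\kappa$, apply \eqref{reg} to
$t=\pm\frac12P_G(ee^\top)$, for which $[t]_\kappa\le q|e|^2/4$. With (iii) this yields
\[
 \big|F'\big(\tfrac12P_G(ee^\top)\big)\big|\le\Lambda'|e|^2,\qquad\Lambda'=\Lambda+1+\frac{Lq}{4k}.
\]
Let $\mathcal I$ be a subset of class $\kappa$ and $e,e'\in\{\pm1\}^{\mathcal I}$. The vectors $(e\pm e')/2$ have
entries in $\{0,\pm1\}$ and disjoint supports. By polarization, the symmetric bilinear form associated with
$e\mapsto F'(\frac12P_G(ee^\top))$ is at most $\Lambda'|\mathcal I|$ in absolute value at $(e,e')$.
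Grothendieck's inequality (F4) now gives, for every matrix $V$ whose rows vanish outside $\mathcal I$,
\begin{equation}\label{gro}
 \big|F'\big(\tfrac12P_G(VV^\top)\big)\big|\le2\Lambda'|\mathcal I|\max_v|V_v|^2 .
\end{equation}

\emph{Step 3: Absorbing the shift.}
Fix $(G,a)$ and $t$ as in \eqref{reg}. Let $\bar t$ be $t$ with all rows outside class $\kappa$ set to zero. Let
$\phi$ be the standard Gaussian density. In
\[
 p_G^{j+1}(a+\mathrm s_G(t))=\int p_G^j\big(a+\mathrm s_G(t)-(ZZ^\top)_G\big)\phi(Z)\,dZ
\]
make the linear substitution $Z\mapsto Z+V$ with $V=\bar tZ/k$. The argument of $p_G^j$ becomes
$a'+\mathrm s_G(t')$, where
\[
 t'=t-P_G(\bar t\,\Theta)-\tfrac12P_G(VV^\top)\in\cT_G .
\]
Rows outside class $\kappa$ are unchanged. Let $Z$ be such that $\mathcal E$ holds, and let $v$ be in class
$\kappa$. The row $t_v$ is supported on the at most $q$ neighbours of $v$. By (i), row $v$ of
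$t-P_G(\bar t\,\Theta)$ has length at most $|t_v|/4$, and $|V_v|^2\le5|t_v|^2/(4k)\le5/4$. So row $v$ of
$\frac12P_G(VV^\top)$ has length at most $\frac58\sqrt{q/k}\,|t_v|\le|t_v|/4$. Thus $|t'_v|\le|t_v|/2$ and
$[t']_\kappa\le[t]_\kappa/4$, and \eqref{reg} applies to $t'$ at $a'$. Moreover, by \eqref{gro} and the bound on
$|V_v|$,
\[
 F'(t')\ge F'\big(t-P_G(\bar t\,\Theta)\big)-\frac{5\Lambda'}{2k}[t]_\kappa,\qquad
 \log\frac{\phi(Z+V)}{\phi(Z)}\ge-\tr(\bar t\,\Theta)-\frac{[t]_\kappa}k .
\]
The Jacobian is $\det(I+\bar t/k)^k$. It depends only on the block of $\bar t$ with rows and columns in class
$\kappa$. This block has rows of length at most $\sqrt k$ and at most $q$ nonzero entries in each column, so its
norm is at most $\sqrt{kq}\le k/2$. The power series of the logarithm gives
\[
 k\log\det(I+\bar t/k)\ge\tr\bar t-\|\bar t\|_F^2/k\ge\tr\bar t-[t]_\kappa/k .
\]
For large $T$ we have $\frac14L+\frac52\Lambda'+2\le\frac12L+3\Lambda$. Altogether, on $\mathcal E$ the new
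integrand is at least
\[
 p_G^j(a')\phi(Z)\exp\Big(F_Z(t)-\frac1k\sum_{\kappa'}L_{\kappa'}^{j+1}[t]_{\kappa'}-\frac jJ\Big),
\]
where $F_Z(t)=F'(t-P_G(\bar t\,\Theta))-\tr(\bar t\,\Theta)+\tr\bar t$ is linear in $t$.

\emph{Step 4: Averaging.}
The conditional density of $Z$ given the transcript is $p_G^j(a')\phi(Z)/p_G^{j+1}(a)$. For fixed $(G,a)$, the
matrix $Z$ is bounded on $\mathcal E$ by (i), and hence $F_Z$ is bounded by \eqref{reg}. Put
$F=\E[F_Z\,|\,a,\mathcal E]$. Restricting the integral to $\mathcal E$ and using Jensen's inequality, we get
\[
 \log\frac{p_G^{j+1}(a+\mathrm s_G(t))}{p_G^{j+1}(a)}\ge\log\mathbb P(\mathcal E\,|\,a)+F(t)
 -\frac1k\sum_{\kappa'}L_{\kappa'}^{j+1}[t]_{\kappa'}-\frac jJ .
\]
So the transcript is $(j+1)$-regular whenever $\mathbb P(\mathcal E\,|\,a)\ge e^{-1/J}$. By Markov's inequality,
this fails with probability at most $2J\,\mathbb P(\mathcal E^c)$. This proves \eqref{rec}.
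\end{proof}

\subsection{Appendix III}

The constants in the following known results are absolute.

\begin{itemize}
\item[(F1)] \emph{Bernstein's inequality} \cite{Ve18}. If $Y$ is a sum of independent variables with values in
$[0,\eta]$ and $a>0$, then $\mathbb P\big(|Y-\E Y|>(\E Y+a)/2\big)\le2e^{-ca/\eta}$.

\item[(F2)] \emph{Operator Bernstein inequality} \cite{Mi17}. Let $u_j$ be finitely many independent random
vectors in a Hilbert space, $\widehat A=\sum_ju_j\otimes u_j$ and $A=\E\widehat A$. If
$\|A_\mu^{-1/2}u_j\|^2\le\eta$ almost surely and $0<\delta\le1$, then
\[
 \mathbb P\big(\|A_\mu^{-1/2}(\widehat A-A)A_\mu^{-1/2}\|>\delta\big)\le C(1+\tr A/\mu)\,e^{-c\delta^2/\eta}.
\]
This is the bound with intrinsic dimension, applied to centered summands of norm at most $\eta$ and total variance
at most $\eta AA_\mu^{-1}$.

\item[(F3)] \emph{Gaussian matrices} \cite{Ve18}. If $Z$ is a standard Gaussian $q\times k$ matrix and $q\le ck$,
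then $\mathbb P(\|ZZ^\top/k-I\|>\frac14)\le2e^{-ck}$.

\item[(F4)] \emph{Grothendieck's inequality} \cite{Ve18}. If $|\sum_{v,w}Y_{vw}e_ve'_w|\le1$ for all sign vectors
$e,e'$, then $|\sum_{v,w}Y_{vw}\langle V_v,V'_w\rangle|\le2$ for all vectors $V_v,V_w'$ of length at most one.

\item[(F5)] \emph{Sampled least squares} \cite{DMM08}. Given a matrix $Y$ with $d$ columns, one can read
$O(d\log(d+1))$ entries of an unknown vector $z$ and return $\widehat a$ such that
$|Y\widehat a-z|^2\le2\min_a|Ya-z|^2$ with probability at least $\frac12$.

\item[(F6)] \emph{Recursive Nystr\"om sampling} \cite{MM17}. For a positive semidefinite $\bar n\times\bar n$
matrix $Y$ and $\lambda>0$, there is an algorithm which, with probability at least $1-\delta$, reads at most
$C\bar n\,(1+\tr(YY_\lambda^{-1}))\log^C(3\bar n/\delta)$ entries and returns $\widetilde Y\succeq0$ with
$\widetilde Y\preceq Y\preceq\widetilde Y+\lambda I$.

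\item[(F7)] \emph{Wishart and Gaussian ensembles} \cite{BDER16,JL15}. Let $Z$ be a standard Gaussian $d\times U$
matrix. Let $\mathbf G$ be symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal
and $2$ on it. If $U/d^3\to\infty$, the total variation distance between $ZZ^\top$ and $UI+\sqrt U\,\mathbf G$
tends to zero.

\item[(F8)] \emph{Le Cam's inequality} \cite{Ts09}. The two error probabilities of any test between densities $f$
and $f'$ sum to at least $\frac12\big(\int\sqrt{ff'}\big)^2$.
\end{itemize}

\end{document}
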